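# Rank-Based Coevolution Approximately Solves Every Finite Zero-Sum Game with a Logarithmic Archive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping opponents that rank candidates differently is known to make competitive coevolutionary algorithms (CoEAs) efficient on Bilinear, an intransitive game with three rankings per player. We ask what rankings can achieve in an arbitrary zero-sum game with $N$ strategies per player and payoffs in $[0,1]$.

We give a CoEA that never sees a payoff. It only learns which of two candidates scores more against a multiset of opponents. Provided that it can draw a uniformly random improvement of a candidate, it finds a mixed $\varepsilon$-equilibrium with high probability in $O(\varepsilon^{-1}\log N)$ generations. It uses archives of size $O(\varepsilon^{-2}\log N)$ and $\mathrm{poly}(\log N,1/\varepsilon)$ draws and comparisons. For monotone ranking selection applied to the whole search space, we determine the worst-case cost of every scheme up to a polynomial. Among power laws, only exponent one has polylogarithmic cost.

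Without any sampling assumption, $N\,\mathrm{poly}(\log N,1/\varepsilon)$ comparisons suffice, and $\Omega(N)$ are needed. If payoffs are multiples of a known $1/K$, comparisons involving two distinct opponents are enough, at a further factor of order $\log K$. Comparisons involving one opponent are not. On all bilinear games over bit strings of length $n$, one-bit mutation gives runtime $\mathrm{poly}(n,1/\varepsilon)$.

**Keywords:** Runtime analysis · Competitive coevolution · Archives · Ranking selection · Zero-sum games.

## 1 Introduction

A competitive coevolutionary algorithm (CoEA) judges its candidates by playing them against a set of opponents, called the *evaluation environment*. In an intransitive game, a poor environment rewards changes that are later undone, and the populations cycle. A central question of the field is therefore which opponents to keep.

Hevia Fajardo and Lehre [18] answered this question for the game $\mathrm{Bilinear}_{\alpha,\beta}$. They proved that opponents who rank the candidates in different ways give selection a reliable direction, and obtained two polynomial-time algorithms. In their game, each player's strategies can be ranked in only three ways. They warned that their archive might become exponentially large elsewhere, and left games with many rankings open.

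There are three obstacles to a general theory. First, an archive that preserves every distinction between candidates can need exponential size, even in a bilinear game (Proposition 1). Second, general games have only mixed equilibria. These depend on the sizes of payoff differences, which a ranking does not show. Third, a perfect optimiser does not help enough. With exact best responses and exact payoffs, some games with $N$ strategies still take about $\sqrt N$ steps [17].

We overcome these obstacles by keeping populations that are diverse in *rank*. They contain individuals from the best half of the search space, from the best quarter, and so on down to the very best. We call such a set a *ladder*. The lineage of an ideal hill-climber is a ladder, although its final champion is not. A ladder contains a Boltzmann sample for every temperature, even though the algorithm cannot tell which member that is. Playing the two populations against each other makes this knowledge unnecessary.

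In Section 5 we prove that the resulting algorithm, given a way to generate ladders, finds an $\varepsilon$-equilibrium of every game in $O(\varepsilon^{-1}\log N)$ generations. It uses comparisons only, and the number of rankings plays no role. In particular, uniformly random improvements are exponentially more useful than best responses.

In Section 6 we show that diversity of ranks is also necessary. Let a selection scheme return the $k$-th best individual of the whole search space with non-increasing probability $\pi(k)$, and put

$$\Gamma(\pi):=\max_{1\le k\le N}\frac{1}{k\pi(k)+k/N}. \tag{1}$$

For constant accuracy, the number of individuals needed to solve all games lies between $\sqrt{\Gamma}/4$ and $\Gamma\cdot\mathrm{polylog}\,N$. Hence $\pi(k)\propto 1/k$ is efficient, while truncation, tournaments and all other fixed power laws are not.

Sections 7 and 8 remove the sampling assumption. For arbitrary games, a near-linear number of comparisons suffices. For discrete payoffs, each comparison can be restricted to two opponents, and two are needed only when they rank the candidates differently. For bilinear games on bit strings, one-bit mutation generates ladders in polynomial time.

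Our algorithm is new, and we do not prove runtime bounds for the two algorithms of [18]. Our target is an approximate mixed equilibrium, whereas theirs is a pure maximin-optimum. On $\mathrm{Bilinear}_{\alpha,\beta}$ the latter can be recovered from the former (Section 8).

## 2 Related Work

**Archives** The hall of fame [27] stores past champions. The Nash memory [11] and the double oracle algorithm [24] evaluate against an equilibrium of the stored strategies, which they compute from numerical payoffs. Double oracle can need exponentially many iterations on succinctly described games [30]. Pareto archives keep the tests that distinguish between candidates [8,9], and the scheme DRAUS of [18] is of this kind. Equilibria of accuracy $\varepsilon$ on $O(\varepsilon^{-2}\log N)$ strategies always exist [1], and this size is necessary over a range of parameters [21].

**Runtime Analysis of Coevolutionary Algorithms** Existing analyses mostly concern particular classes, such as Bilinear [18,19,22] and certain symmetric games [3]. Ficici et al. [10] showed that common rank-based selection methods can fail to converge to mixed equilibria, even with infinite populations. Power-law ranking selection has been analysed for single-player optimisation [5].

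**Learning from Rankings** Liu et al. [23] proved that noiseless rankings by average past utility do not allow sublinear regret against an adversary. Their positive results use Plackett–Luce noise, from which utilities can be estimated. Our rankings are noiseless, but our algorithm controls both players and chooses the environments. Gemp et al. [14] and Barakat [2] study preferences against single opponent actions and turn to ordinal solution concepts. We keep the standard one.

Hannan's perturbed fictitious play [16], in the geometric form of [7], needs only best responses. It gives $O(N/\varepsilon^2)$ rounds and $O(N^2/\varepsilon^2)$ comparisons. We know of no earlier method for general games that works from noiseless rankings and has polylogarithmically many rounds or subquadratically many comparisons.

**Origin of the Techniques** Our potential function is that of multiplicative weights [13,15], which has been combined with sampling oracles when payoffs are available [12]. Solving a sampled subproblem and then reweighting is due to Clarkson [4]. The rate $1/\varepsilon$ parallels clairvoyant multiplicative weights [26]. The ideal hill-climber is pure adaptive search [29], and our inner loop is Hannan's method. The new steps are the reduction through ladders, which needs neither payoffs nor a temperature, and the classification of selection schemes.

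## 3 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $H_N:=\sum_{k\le N}1/k$. The notation $\tilde O$ hides factors polynomial in $\log(1/\varepsilon)$ and $\log\log N$.

**Problem Definition** A game is a function $g:\mathcal X\times\mathcal Y\to[0,1]$ with $|\mathcal X|=|\mathcal Y|=N\ge2$. Unequal sizes can be handled by duplicating strategies. *Predators* $x\in\mathcal X$ maximise $g$, and *prey* $y\in\mathcal Y$ minimise it. We extend $g$ to distributions by taking expectations, and a multiset used as an argument of $g$ stands for its empirical distribution. A pair $(p,q)$ is an *$\varepsilon$-equilibrium* if

$$\mathrm{gap}(p,q):=\max_{x\in\mathcal X}g(x,q)-\min_{y\in\mathcal Y}g(p,y)\le\varepsilon .$$

Exchanging the players and replacing $g$ by $1-g$ turns each statement about predators into one about prey. We usually give only the former.

**Comparisons** An *environment* $E$ is a finite multiset of opponents. Its *width* is the number of distinct opponents in it. It defines the fitness

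$$f_E(x):=\sum_{y\in E}g(x,y)\quad\text{for predators},\qquad f_E(y):=\sum_{x\in E}\bigl(1-g(x,y)\bigr)\quad\text{for prey}.$$

A *comparison* of $x$ and $x'$ against $E$ returns only the sign of $f_E(x)-f_E(x')$.

**Ranking Selection** A *scheme* is a probability distribution $\pi(1)\ge\dots\ge\pi(N)$ on $[N]$. A *$\pi$-selection* against $E$ sorts the whole search space by decreasing $f_E$, breaks ties uniformly at random, and returns the individual in position $k$ with probability $\pi(k)$. This is an idealised operation, in the same way as a best-response oracle, which is the case $\pi(1)=1$.

**Algorithmic Description** LadderCoEA (Algorithm 1) keeps a predator archive $V$ and a prey archive $W$, both multisets. In each generation it builds two populations by searching against the archives. For this it calls a *generator*, which takes an environment and returns a non-empty random set of at most $\ell$ individuals. Different calls are independent. Section 4 states what the generator must achieve.

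> **Algorithm 1: LadderCoEA**
>
> **Require:** A generator, integers $\ell,m,s,T$, and $\eta\in(0,1)$.
>
> 1. $V_0:=\emptyset$ and $W_0:=\emptyset$.
> 2. **for** $t=0,\dots,T-1$ **do**
>    - $P_t:=$ union of $m$ predator sets generated against $W_t$.
>    - $Q_t:=$ union of $m$ prey sets generated against $V_t$.
>    - $(p_t,q_t):=\mathrm{Play}(P_t,Q_t)$.
>    - $V_{t+1}:=V_t$ together with $s$ independent samples from $p_t$.
>    - $W_{t+1}:=W_t$ together with $s$ independent samples from $q_t$.
> 3. **return** $(V_T,W_T)$.

The procedure Play (Algorithm 2) lets the two populations compete. Each round adds a random number of copies of every opponent to the environment, so that the candidates face a diverse collection of rankings.

> **Algorithm 2: Play$(P,Q)$**
>
> 1. **for** $j=1,\dots,\tau:=\lceil m\ell/\eta^2\rceil$ **do**
>    - For each $u\in P$ and each $u\in Q$, draw $\xi_j(u)$ independently with $\Pr[\xi_j(u)=i]=\eta(1-\eta)^i$ for $i\ge0$.
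>    - $x_j:=$ best member of $P$ against $y_1,\dots,y_{j-1}$ together with $\xi_j(y)$ copies of each $y\in Q$.
>    - $y_j:=$ best member of $Q$ against $x_1,\dots,x_{j-1}$ together with $\xi_j(x)$ copies of each $x\in P$.
> 2. **return** the empirical distributions of $x_1,\dots,x_\tau$ and of $y_1,\dots,y_\tau$.

Ties in Algorithm 2 are broken by a fixed order.

### 3.1 Probabilistic Tools

We use two standard facts.

**(F1)** (Hoeffding's lemma.) If $U$ takes values in $[0,c]$, then $\mathbb E[e^U]\le\exp(\mathbb E[U]+c^2/8)$.

**(F2)** Let $z_1,\dots,z_m$ be independent samples from a distribution $\mu$ on $\mathcal X$. Let $\mathcal H$ be a finite set of functions $\mathcal X\to[0,1]$. Then

$$\mathbb E\left[\sup_{h\in\mathrm{conv}\,\mathcal H}\Bigl(\sum_x\mu(x)e^{h(x)}-\frac1m\sum_{i=1}^m e^{h(z_i)}\Bigr)\right]\le 2e\sqrt{\frac{2\ln|\mathcal H|}{m}}.$$

This combines symmetrisation, contraction with Lipschitz constant $e$, invariance of Rademacher averages under convex hulls, and Massart's lemma. These are Lemmas 26.2, 26.9, 26.7 and 26.8 in [28].

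## 4 What Should the Populations Contain?

DRAUS admits an opponent when it orders two current candidates in a way that no archived opponent does. We first observe that preserving all such distinctions is too expensive in general.

**Proposition 1.** *For $n\ge2$, there is a bilinear game on $\{0,1\}^n\times\{0,1\}^n$ with the following property. Suppose that whenever some prey $y$ has $g(x,y)>g(x',y)$, so does some member of $W$. Then $|W|\ge2^{n-1}$.*

*Proof.* Up to rescaling, let $g(x,y)=\sum_{i<n}x_i(2y_i-1)-(n-2)x_n$. For $u\in\{0,1\}^{n-1}$ with complement $\bar u$, take $x=(u,1)$ and $x'=(\bar u,0)$. Then $g(x,y)-g(x',y)=1-2d$, where $d$ is the Hamming distance between $u$ and the first $n-1$ bits of $y$. This is positive exactly when $y$ begins with $u$. ∎

We ask instead that the populations represent every strength of selection at once. Call a distribution $\mu$ on $\mathcal X$ *$f$-monotone* if $f(x)\ge f(x')$ implies $\mu(x)\ge\mu(x')$. Whether this holds depends only on the ranking given by $f$.

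**Definition 1 (Ladder).** *A non-empty random set $L\subseteq\mathcal X$ with $|L|\le\ell$ is an $(\ell,\eta)$-ladder for $f$ if, for every $f$-monotone $\mu$, there is a coupling of $L$ with a sample $z\sim\mu$ such that $\Pr[z\notin L]\le\eta$.*

The coupling may depend on $\mu$. It appears only in the analysis.

Our first ladder comes from hill-climbing. Let $B(x):=\{x':f(x')>f(x)\}$. A *lineage* starts with a uniform $x_1\in\mathcal X$, draws $x_{j+1}$ uniformly from $B(x_j)$, and stops when this set is empty.

**Lemma 1.** *Let $\ell=\lceil\log_2(N/\eta)\rceil$. For every $f$, a lineage cut off after $\ell$ members is an $(\ell,\eta)$-ladder.*

*Proof.* Let $S=\{x:f(x)\ge\theta\}$ be non-empty. A complete lineage ends in an optimum, so it enters $S$. Until then, each member is drawn uniformly from a superset of $S$. Hence the first member in $S$ is uniform on $S$.

Every $f$-monotone $\mu$ is a convex combination of uniform distributions on such sets. Draw $S$ according to this combination, independently of the lineage, and let $z$ be the first member in $S$. Then $z\sim\mu$.

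It remains to bound the effect of the cut. If $x$ is uniform on an upper level set $B$, then $B(x)\subseteq B$. Also $\mathbb E|B(x)|\le|B|/2$, since $f(x')>f(x)$ holds for at most half of the ordered pairs in $B$. So the lineage has more than $\ell$ members with probability at most $N2^{-\ell}\le\eta$. ∎

Our second ladder comes from ranking selection. Its size is governed by the parameter in (1).

**Lemma 2.** *Let $\pi$ be a scheme, $\Gamma=\Gamma(\pi)$ and $\ell=\lceil2\Gamma\ln(1/\eta)\rceil$. Make $\ell$ independent draws, each of which is a $\pi$-selection against $E$ or a uniform sample with equal probability. The resulting set is an $(\ell,\eta)$-ladder for $f_E$.*

*Proof.* Let $\mu$ be $f_E$-monotone, and put $r(x):=|\{x':f_E(x')\ge f_E(x)\}|$. At least $r(x)$ individuals have probability at least $\mu(x)$, so $\mu(x)\le1/r(x)$. The position of $x$ in the sorted list is at most $r(x)$. Therefore one draw returns $x$ with probability at least

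$$\frac12\Bigl(\pi(r(x))+\frac1N\Bigr)\ge\frac{1}{2\Gamma r(x)}\ge\frac{\mu(x)}{2\Gamma}.$$

Each draw can thus be realised as a sample from $\mu$ with probability $1/(2\Gamma)$, and as a sample from some other distribution otherwise. Let $z$ be the first draw of the former kind, or a fresh sample from $\mu$ if there is none. There is none with probability at most $e^{-\ell/(2\Gamma)}\le\eta$. ∎

## 5 A Logarithmic Archive for Every Game

We now state the main result.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and $\eta=\varepsilon/18$. Assume that the generator returns an $(\ell,\eta)$-ladder for $f_E$ for every environment $E$ of either player. Set*

$$s=\lceil1/\eta\rceil,\qquad T=\lceil\eta^{-1}\ln(3N/\delta)\rceil,$$

*and let $m=O(\eta^{-2}\log(\ell/\eta))$ be the least positive integer with $m\ge60\eta^{-2}\ln(m\ell+1)$. Then, on every game, Algorithm 1 returns an $\varepsilon$-equilibrium with probability at least $1-\delta$.*

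*Each archive has $sT=O(\varepsilon^{-2}\log(N/\delta))$ entries. The algorithm makes $2mT$ calls to the generator and $O(Tm^2\ell^2/\varepsilon^2)$ further comparisons.*

The proof has two parts. Play nearly solves the small game between the populations. The ladders then ensure that what restrains the small population also restrains the whole search space, in a soft-maximum sense. Throughout, let $\mathcal F_t$ be the history before generation $t$, and put

$$a_t:=\max_{x\in P_t}g(x,q_t),\qquad b_t:=\min_{y\in Q_t}g(p_t,y).$$

Since $p_t$ and $q_t$ are supported on $P_t$ and $Q_t$, we have $0\le b_t\le g(p_t,q_t)\le a_t\le1$.

### 5.1 The Game Between the Populations

The next lemma is the usual analysis of following the perturbed leader [7,16,20]. We include it for completeness.

**Lemma 3.** $\mathbb E[a_t-b_t\mid\mathcal F_t]\le4\eta$.

*Proof.* Condition on $P=P_t$ and $Q=Q_t$. Identify environments with vectors $w\in\mathbb N_0^Q$, and let $x(w)$ be the best member of $P$ against $w$. Let $c_j$ count the occurrences of each prey among $y_1,\dots,y_j$. For every $\xi\in\mathbb N_0^Q$,

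$$\max_{x\in P}f_{\xi+c_j}(x)\le\max_{x\in P}f_{\xi+c_{j-1}}(x)+g\bigl(x(\xi+c_j),y_j\bigr).$$

Sum over $j$ and use $0\le f_\xi\le\|\xi\|_1$ to obtain

$$\sum_{j=1}^\tau g\bigl(x(\xi+c_j),y_j\bigr)\ge\tau a_t-\|\xi\|_1. \tag{2}$$

Now let $\xi$ be an independent copy of the random vector $(\xi_1(y))_{y\in Q}$. Then $\mathbb E\|\xi\|_1\le m\ell/\eta\le\eta\tau$. The event $\xi(y_j)\ge1$ has probability $1-\eta$. Conditioned on it, $\xi+c_{j-1}$ has the unconditioned distribution of $\xi+c_j$. Hence

$$\mathbb E_\xi\, g\bigl(x(\xi+c_{j-1}),y_j\bigr)\ge\mathbb E_\xi\, g\bigl(x(\xi+c_j),y_j\bigr)-\eta .$$

The perturbation used to choose $x_j$ is independent of $y_1,\dots,y_j$. So the left-hand side equals $\mathbb E[g(x_j,y_j)\mid y_1,\dots,y_j]$.

Together with (2), this shows that the expected average of the $g(x_j,y_j)$ is at least $\mathbb E[a_t]-2\eta$. By symmetry, it is at most $\mathbb E[b_t]+2\eta$. ∎

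### 5.2 From the Populations to the Search Space

We measure how well the prey archive restrains all predators by

$$Z_t:=\sum_{x\in\mathcal X}\exp\bigl(f_{W_t}(x)/s\bigr).$$

**Lemma 4.** $\mathbb E[Z_{t+1}e^{-a_t}\mid\mathcal F_t]\le e^{4\eta}Z_t$.

*Proof.* Condition on $\mathcal F_t$. The distribution $\mu(x):=\exp(f_{W_t}(x)/s)/Z_t$ is $f_{W_t}$-monotone. Let $L_1,\dots,L_m$ be the ladders that form $P_t$. Using fresh randomness, attach to each $L_i$ a sample $z_i\sim\mu$ as in Definition 1. The $z_i$ are independent of one another and of $Q_t$. The number $M$ of indices with $z_i\notin L_i$ satisfies $\mathbb E[M]\le\eta m$.

Let $\mathcal H$ consist of the zero function and the functions $g(\cdot,y)$ with $y\in Q_t$. Let $\Delta$ be the supremum in (F2). The zero function gives $\Delta\ge0$. Applying (F2) conditionally on $Q_t$, we get

$$\mathbb E[\Delta]\le2e\sqrt{\frac{2\ln(m\ell+1)}{m}}\le2e\eta\sqrt{1/30}\le\eta .$$

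The distribution $q_t$ may depend on the $z_i$, but $g(\cdot,q_t)$ always lies in $\mathrm{conv}\,\mathcal H$. Moreover, $g(z_i,q_t)\le a_t$ whenever $z_i\in L_i$. Therefore

$$\sum_x\mu(x)e^{g(x,q_t)}\le\Delta+e^{a_t}+\frac{eM}{m}\le e^{a_t}\Bigl(1+\Delta+\frac{eM}{m}\Bigr). \tag{3}$$

Let $y^{(1)},\dots,y^{(s)}\sim q_t$ be the new archive members. Then

$$\frac{Z_{t+1}}{Z_t}=\sum_x\mu(x)\prod_{i=1}^s e^{g(x,y^{(i)})/s}.$$

Condition on everything that precedes these $s$ samples. By (F1) with $c=1/s$, the expectation of this ratio is at most $e^{1/(8s)}$ times the left-hand side of (3). Multiplying by $e^{-a_t}$ and taking expectations gives the bound $e^{\eta/8}(1+\eta+e\eta)\le e^{4\eta}$. ∎

*Proof of Theorem 1.* Write $\bar a$ and $\bar b$ for the averages of $a_t$ and $b_t$ over $t<T$. Since $Z_0=N$, Lemma 4 gives $\mathbb E[Z_Te^{-T\bar a}]\le Ne^{4\eta T}$. By Markov's inequality, with probability at least $1-\delta/3$,

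$$\ln Z_T\le T\bar a+4\eta T+\ln(3N/\delta)\le T(\bar a+5\eta).$$

As $W_T$ has $sT$ entries, $\ln Z_T\ge T\max_x g(x,W_T)$. Thus $\max_xg(x,W_T)\le\bar a+5\eta$. By symmetry, $\min_yg(V_T,y)\ge\bar b-5\eta$ with probability at least $1-\delta/3$.

For $u\in[0,1]$ we have $e^u\le1+(e-1)u$. Lemma 3 therefore gives $\mathbb E[e^{a_t-b_t}\mid\mathcal F_t]\le e^{7\eta}$. By Markov's inequality again, with probability at least $1-\delta/3$,

$$\bar a-\bar b\le7\eta+\ln(3/\delta)/T\le8\eta .$$

When all three events occur, the gap is at most $18\eta=\varepsilon$. Each call of Play makes at most $2\tau m\ell$ comparisons, which gives the stated cost. ∎

Taking $\delta=1/N$ and the ladders of Lemma 1 yields the following.

**Corollary 1.** *Suppose that one can draw a uniform individual, and a uniform strict improvement of any individual against any environment (or learn that none exists). Then an $\varepsilon$-equilibrium of every game is found with probability at least $1-1/N$ in $O(\varepsilon^{-1}\log N)$ generations. This takes $\tilde O(\varepsilon^{-3}\log^2N)$ draws and $\tilde O(\varepsilon^{-7}\log^3N)$ comparisons.*

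A best response is the last member of a lineage. The lower bound of [17] shows that discarding the earlier members costs an exponential factor in $\log N$, even when payoffs are visible.

## 6 Which Selection Schemes Are Efficient?

The parameter $\Gamma(\pi)$ is large when some scale of ranks is missed both by $\pi$ and by uniform sampling. We now show that a game can hide its progress at exactly that scale.

The lower bound holds in a generous model. A *$\pi$-algorithm* acquires individuals one at a time, in either of two ways:

- it makes a $\pi$-selection against an environment of previously acquired opponents;
- it names an individual by any rule, such as uniform sampling, mutation or crossover.

It may read the exact payoffs between acquired individuals for free. It outputs two distributions on acquired individuals.

**Theorem 2.** *Let $\pi$ be a scheme and $\Gamma=\Gamma(\pi)$.*

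*(a) For every $\varepsilon\in(0,1)$, Algorithm 1 with the ladders of Lemma 2 is a $\pi$-algorithm that reads no payoff values. On every game, it finds an $\varepsilon$-equilibrium with probability at least $1-1/N$ using $O(\Gamma\varepsilon^{-3}\log N\log^2(2\Gamma/\varepsilon))$ acquisitions.*

*(b) For every $\pi$-algorithm with at most $\sqrt\Gamma/4$ acquisitions, there is a game on which it finds a $1/2$-equilibrium with probability less than $1/3$.*

The game in (b) is a version of the "bigger number" game (see, e.g., [30]). We replicate its strategies and pad it with useless ones, so that selection either advances by one step or returns nothing of value.

*Proof.* Part (a) is Theorem 1 with $\delta=1/N$ and Lemma 2. The number of acquisitions is $2m\ell T$.

For (b), we may assume $\Gamma\ge16$, as otherwise nothing can be acquired. Note that $\Gamma\le N$. Choose $k$ with $k\pi(k)+k/N=1/\Gamma$ and put $r:=\lfloor\sqrt\Gamma\rfloor$. Then $kr\le N$.

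*The game.* Each player has $k$ individuals on each of the levels $1,\dots,r$, and all others on level $0$. The levels are assigned uniformly at random, independently for the two players. Put $\varphi(0):=0$ and $\varphi(i):=(2-i/r)/20$ for $i\in[r]$. A predator on level $i$ and a prey on level $j$ have payoff

$$\tfrac12+\tfrac25\,\mathrm{sign}(i-j)+\varphi(i)-\varphi(j)\in[0,1].$$

The game treats the two players symmetrically. A predator on level $r$ scores at least $17/20$ against every lower level. So any output that avoids level $r$ has gap at least $7/10$.

*What selection returns.* Consider a non-empty environment whose levels are at most $J<r$. Every positive level is strictly fitter than level $0$, so all positions after $kr$ hold level $0$. Every level above $J+1$ is strictly less fit than level $J+1$, because $\varphi$ decreases on $[r]$. Since each positive level has $k$ members, the first $k$ positions hold levels at most $J+1$.

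Call an acquisition *lucky* in either of these cases:

- it is a selection against a non-empty environment and uses a position in $(k,kr]$;
- it names a new individual, or selects against the empty environment, and obtains a positive level.

An acquisition that is not lucky raises the highest acquired level by at most one. Let $\nu\le\sqrt\Gamma/4<r$ bound the number of acquisitions. If none is lucky, level $r$ is never reached.

*The chance of luck.* The probability that a selection returns a given individual depends only on its level and on the levels in the environment. Hence, given the history and the levels of the acquired individuals, the remaining levels are arranged uniformly at random. Also $\nu\le\sqrt N/4\le N/16$. Each acquisition is therefore lucky with conditional probability at most

$$\max\Bigl\{kr\,\pi(k),\ \frac{kr}{N-\nu}\Bigr\}\le\frac{16}{15}\cdot\frac r\Gamma\le\frac{16}{15\sqrt\Gamma}.$$

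Some acquisition is lucky with probability at most $4/15<1/3$. By averaging, the same bound on the success probability holds for some fixed assignment of levels. ∎

**Corollary 2.** *Fix $\varepsilon\in(0,1/2]$. A family of schemes $\pi_N$ admits algorithms that find an $\varepsilon$-equilibrium of every game, with probability at least $1/2$ and $\mathrm{polylog}\,N$ acquisitions, if and only if $\Gamma(\pi_N)\le\mathrm{polylog}\,N$.*

The table evaluates the criterion for common schemes. The exponent $c$ is a constant, while $\kappa$ may depend on $N$.

| Scheme | $\Gamma(\pi)$ | Polylogarithmic cost? |
|---|---|---|
| Best response | $\Theta(N)$ | No |
| Truncation to the best $\kappa$ | $\Omega(\sqrt N)$ | No |
| Tournament of size $\kappa$ | $\Omega(\sqrt N/\log N)$ | No |
| $\pi(k)\propto k^{-c}$ with $0\le c<1$ | $\Theta(N^{1-c})$ | No |
| $\pi(k)\propto 1/k$ | at most $H_N$ | Yes |
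| $\pi(k)\propto k^{-c}$ with $c>1$ | $\Theta(N^{1-1/c})$ | No |

For best responses, take $k=2$ in (1). For truncation, take $k=1$ and, if $\kappa<N$, also $k=\kappa+1$.

For tournaments with $\kappa<\sqrt N$, use $\pi(1)\le\kappa/N$. For larger $\kappa$, take $k=2\lceil\sqrt N\ln N\rceil$. The winner lies beyond position $k/2$ with probability at most $e^{-\kappa k/(2N)}\le1/N$, so $k\pi(k)\le2/N$.

For power laws, the denominator in (1) has its smallest order at $k=1$ when $c<1$, and at $k\approx N^{1/c}$ when $c>1$.

## 7 How Many Opponents Must a Comparison Involve?

We now allow comparisons only, with no sampling oracle. The next lemma shows that large environments carry no more information than pairs of opponents with opposite rankings. Its proof applies the standard gamble of utility theory to the opponents.

**Lemma 5.** *Suppose that all payoffs are multiples of $1/K$ for a known integer $K\ge2$. A comparison against an environment of width $w$ can be decided by $O(w\log K)$ comparisons of width at most two. Width two is used only for opponents that rank the two candidates in opposite ways.*

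*Proof.* For candidates $x,x'$, put $d(y):=K(g(x,y)-g(x',y))$, an integer in $[-K,K]$. Comparisons of width one give the sign of $d(y)$ for each opponent in the environment. If no two signs are opposite, they determine the answer.

Suppose that $d(y)>0>d(y')$. A comparison against $i$ copies of $y$ and $j$ copies of $y'$ compares the ratio $d(y)/|d(y')|$ with $j/i$. This ratio is one of at most $K^2$ fractions with $i,j\in[K]$. Binary search finds it with $O(\log K)$ comparisons.

Fix $y^+$ and $y^-$ with $d(y^+)>0>d(y^-)$. Pair each opponent of positive sign with $y^-$, and each opponent of negative sign with $y^+$. This determines all values $d(y)/d(y^+)$, and hence the sign of their weighted sum. ∎

**Theorem 3.**

*(a) An $\varepsilon$-equilibrium of every game can be found with probability at least $1-1/N$ using $O(\varepsilon^{-1}N\log^2N)+\tilde O(\varepsilon^{-7}\log^3N)$ comparisons. Under the assumption of Lemma 5, $N\,\mathrm{poly}(\log N,1/\varepsilon)\log K$ comparisons of width at most two suffice.*

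*(b) Finding a $1/6$-equilibrium of every game with probability at least $2/3$ needs $\Omega(N)$ comparisons, whatever their width.*

*(c) With comparisons of width one, this task is impossible, even for $N=2$ and $K=10$. The same holds if any two individual payoffs may be compared.*

*Proof.* (a) In each generation, sort both search spaces against the archives with $O(N\log N)$ comparisons. Lineages can then be drawn without further comparisons, and Corollary 1 applies. Every environment has width at most $\max\{sT,m\ell\}=\mathrm{poly}(\log N,1/\varepsilon)$, so Lemma 5 gives the second claim.

(b) Let $g(x,y)=1$ if $x=x^\circ$ and $g(x,y)=0$ otherwise, where $x^\circ$ is uniformly random. A correct output gives $x^\circ$ probability at least $5/6$. Every comparison in which $x^\circ$ is not a candidate is a tie. Fix the algorithm's randomness and follow the run in which all $\nu$ comparisons are ties. This run involves at most $2\nu$ predators as candidates, and its output is correct for at most one $x^\circ$. So the success probability is at most $(2\nu+1)/N$.

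(c) Consider the games $\begin{pmatrix}1&0\\0&c\end{pmatrix}$ with $c=1/10$ and $c=9/10$. Their entries are ordered in the same way, so the algorithm has the same output distribution on both. Their values are $1/11$ and $9/19$.

Let $u$ be the probability of the first prey in the output. In the first game the gap is at least $u-1/11$, so success requires $u<0.26$. In the second it is at least $\frac9{10}(1-u)-\frac9{19}$, so success requires $u>0.28$. On one of the games, the success probability is at most $1/2$. ∎

Part (c) is the familiar fact that an ordering of outcomes does not determine mixed equilibria. Part (a) identifies the missing information. When two opponents disagree, it is enough to know how many copies of one outweigh how many copies of the other.

## 8 Polynomial Runtime with One-Bit Mutation

Theorem 3(b) rules out polynomial runtime on all games over bit strings. We now prove it for all *bilinear* games. These have $\mathcal X=\mathcal Y=\{0,1\}^n$ and

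$$g(x,y)=(x,1)^{\mathsf T}A\,(y,1)$$

for a real $(n+1)\times(n+1)$ matrix $A$, scaled so that $g\in[0,1]$. The class contains $\mathrm{Bilinear}_{\alpha,\beta}$ and the game of Proposition 1.

The generator is a hill-climber that waits before raising its acceptance threshold.

> **Algorithm 3: Lineage by one-bit mutation**
>
> **Require:** An environment $E$ and integers $\ell,R$.
>
> 1. Draw $x_1$ uniformly from $\{0,1\}^n$.
> 2. **for** $j=1,\dots,\ell-1$ **do**
>    - If no one-bit neighbour beats $x_j$ against $E$, leave the loop. Otherwise let $z$ be such a neighbour.
>    - Repeat $R$ times: with probability $1/2$, flip a uniformly random bit of $z$, and keep the flip only if the result strictly beats $x_j$.
>    - $x_{j+1}:=z$.
> 3. **return** the set of all $x_j$ created.

We use the following theorem of Morris and Sinclair [25]. Let $\Omega=\{x\in\{0,1\}^n:a\cdot x\le b\}$ be non-empty, with positive weights $a$. Consider the walk that, with probability $1/2$, flips a random bit and keeps the flip if it stays in $\Omega$. For $\rho\le1/2$ and from any start, it is within total variation distance $\rho$ of uniform after $\mathrm{poly}(n)\log(1/\rho)$ steps. The polynomial does not depend on $a$ or $b$.

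**Theorem 4.** *Let $\varepsilon\in(0,1)$. For suitable parameters depending only on $n$ and $\varepsilon$, Algorithm 1 with Algorithm 3 finds an $\varepsilon$-equilibrium of every bilinear game with probability at least $1-2^{-n}$. It uses $\mathrm{poly}(n,1/\varepsilon)$ comparisons, each of width $\mathrm{poly}(n,1/\varepsilon)$, and archives of size $O(n/\varepsilon^2)$.*

*Proof.* Every $f_E$ is affine. So $x_j$ is optimal if it has no better neighbour, and Algorithm 3 stops exactly when a lineage would.

Otherwise, after complementing some coordinates, $B(x_j)$ has the form $\{x:a\cdot x<b\}$ with $a\ge0$. Slightly raising the zero weights and lowering $b$ writes the same set in the form required by [25]. The inner loop is the walk on this set.

Take $\ell=\lceil\log_2(2N/\eta)\rceil$, and choose $R=\mathrm{poly}(n)\log(\ell/\eta)$ so that $\rho=\eta/(2\ell)$. Then the output can be coupled to agree with a lineage cut off after $\ell$ members, except with probability $\eta/2$. By Lemma 1 with error $\eta/2$, it is an $(\ell,\eta)$-ladder. Each call makes at most $\ell(n+R)$ comparisons. Theorem 1 with $N=2^n$ and $\delta=2^{-n}$ completes the proof. ∎

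The pure optima sought in [18] can be recovered from the archives. Let $\|x\|$ be the number of one-bits of $x$. Up to an additive constant, $\mathrm{Bilinear}_{\alpha,\beta}$ equals $(\|x\|-\beta n)(\|y\|-\alpha n)$, whose range has length at most $2n^2$. Assume $\alpha n,\beta n\in[n-1]$.

Let the average numbers of one-bits in $V_T$ and $W_T$ be $\beta n+u$ and $\alpha n+v$. The unscaled gap is at least $|u|+|v|$. So $\varepsilon=1/(2n^2(n+3))$ gives $|u|,|v|\le1/(n+3)$.

Now copy each bit of an offspring from an independent random member of its archive. If the mean of a sum of $n$ independent Bernoulli variables is less than $1/(n+2)$ from an integer, that integer is a mode [6]. Hence a pair of offspring is a maximin-optimum with probability at least $(n+1)^{-2}$.

## 9 Conclusions

A large number of rankings does not force a CoEA to keep a large archive or to read numerical payoffs. Given ladders, comparisons alone find an approximate equilibrium of every finite zero-sum game in logarithmically many generations. Two kinds of diversity are needed. Selection must cover all scales of rank, up to polylogarithmic factors, and evaluation must weigh opponents with opposite rankings against each other.

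Several questions remain. Theorem 2 leaves a gap between $\sqrt\Gamma$ and $\Gamma$, and we have not optimised the polynomial bounds. It would be useful to know for which other games mutation produces ladders efficiently, since Theorem 1 turns each such single-player result into a runtime bound for coevolution. Our analysis also assumes exact comparisons, and noisy ones remain to be studied.
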